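\documentclass[12pt]{elsarticle}
\usepackage{times}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dfncy}{\mathsf{dfncy}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\rew}{\mathsf{reward}}
\newcommand{\pen}{\mathsf{pen}}
\newcommand{\reg}{\mathsf{regret}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\journal{ArXiv}

\begin{document}
\begin{frontmatter}
\title{Choosing a Discard in Generalised Mahjong Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Yan measured a Mahjong hand by its deficiency, and a discard by the best chance of completing the hand within $k$ tile changes when a single player draws at random from the available tiles. We settle the complexity of their discard problem when the number of ranks and the size of the hand are part of the input. Although the deficiency can be computed in polynomial time, it is PSPACE-complete to decide whether a given discard is optimal, or whether the chance of completion reaches a given threshold. This holds with one colour, at most two copies of each tile in play, and $k$ equal to the deficiency relative to the available tiles. With $N$ available tiles, hardness persists when a relative error of $1/(5N^2)$ is allowed.
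\end{abstract}
\end{frontmatter}

\section{Introduction}

Games with chance and hidden information are standard benchmarks in AI, and Mahjong is among the most widely played of them. Programs now compete with strong human players \cite{Suphx}. Yet little has been proved about the decision they face most often, which is the choice of a tile to throw away.

A Mahjong tile has a colour and a rank, and comes in four copies. A player repeatedly exchanges a tile of her hand for a new one, aiming at a hand of the following form.

\begin{definition}
Two identical tiles form a \emph{pair}, three identical tiles a \emph{pong}, and three tiles of one colour with consecutive ranks a \emph{chow}. Pongs and chows are \emph{melds}. A \emph{hand} is a multiset of $3m+2$ tiles. It is \emph{complete} if it splits into $m$ melds and one pair, called the \emph{eye}.
\end{definition}

The usual game has $n=9$ ranks and $m=4$. As is customary in the complexity of games, we keep the rules and let $n$ and $m$ grow.

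Li and Yan \cite{LY} asked how to judge a hand and how to choose a discard. For the first question they studied the deficiency, the number of tile changes a hand still needs. For the second they gave a fast heuristic, showed that it is not optimal, and described an optimal policy by a recursion over all sequences of $k$ changes. Whether optimal discards can be found efficiently was left undecided.

We prove that this single-player problem is PSPACE-complete when $n$ and $m$ are part of the input (Theorem~\ref{thm:main}). The hard positions have one colour and at most two copies of each tile in play, and they allow exactly as many changes as the hand needs. Thus it is already hard to choose among the discards that keep the hand on a shortest route to completion. The result extends to inverse-polynomial relative error. The chances of completion in our positions are tiny, so we claim nothing about constant or inverse-polynomial additive error.

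A reduction has two obstacles to overcome. First, melds are local. If the order of the draws is known, a left-to-right scan decides whether the hand can be completed, so the tiles cannot simply be wired into a circuit. We let distant parts of the hand interact through the \emph{order} in which they are given up. This is a scheduling problem, and its optimum can test Boolean constraints. Second, the draws come in uniformly random order, so we cannot place a chosen coin toss between two chosen decisions. We make the player report the tosses she has seen, and use her reports as the challenges of an interactive proof.

Section~2 defines the problem and records its easy cases. Section~3 constructs positions whose value is given by a scheduling problem, and Section~4 encodes constraints in them. Section~5 proves the main theorem. Section~6 discusses earlier work and open questions.

\section{Positions, deficiency and value}

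We use the model of \cite{LY}, with the knowledge-aware deficiency of \cite{YLL}. Sums and differences of collections of tiles are taken as multisets.

\begin{definition}
A \emph{position} $(T,\omega)$ consists of a hand $T$ and a \emph{knowledge base} $\omega$, the multiset of available tiles, where $T(z)+\omega(z)\leq4$ for each tile $z$. It is written down by listing these multiplicities. We also call $\omega$ the \emph{wall}, and denote its size by $N=\norm{\omega}$. The \emph{deficiency} is
\[
\dfncy(T,\omega)=\min\{|S\setminus T| : S\subseteq T+\omega \text{ is a complete hand},\ |S|=|T|\}.
\]
\end{definition}

In a \emph{tile change} the agent discards a tile $d$, and then draws a uniformly random tile $z$ from the wall. Neither tile returns to the wall.

\begin{definition}
The \emph{step $k$ value} $\val_k(T,\omega)$ is $1$ if $T$ is complete. If $T$ is incomplete, it is $0$ when $k=0$ or $N=0$, and otherwise it is $\max_{d\in T}\val_k(T,\omega,d)$, where
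\begin{align}\label{eq:val}
\val_k(T,\omega,d)=\sum_{z:\,\omega(z)>0}\frac{\omega(z)}{N}\,\val_{k-1}(T-d+z,\ \omega-z).
\end{align}
A discard attaining the maximum is \emph{optimal}.
\end{definition}

A \emph{policy} chooses each discard as a function of the earlier draws. By backward induction, $\val_k(T,\omega,d)$ is the largest probability of \emph{winning}, that is, of completing the hand within $k$ changes, over all policies that begin with $d$.

The following facts use only standard dynamic programming. They show which parameters have to grow in a hardness result.

\begin{proposition}\label{prop:easy}
The deficiency is computable in polynomial time. If the order of the wall is known, it is decidable in polynomial time whether the agent can win. The values $\val_k(T,\omega,d)$ are computable in polynomial space, and in polynomial time if $k$ is fixed or if the number of ranks per colour is fixed.
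\end{proposition}
\begin{proof}
See \ref{app:easy}.
\end{proof}

\section{Value of block positions}

All tiles now have the same colour, and we denote a tile by its rank.

\subsection{Fillers, coins and strips}

A \emph{block} is an interval of ranks, together with its hand tiles and wall tiles. Each block has a \emph{capacity}, the number of chows it is to supply, and a \emph{surplus}, the number of hand tiles it can spare. Its wall tiles are classed as \emph{chow tiles} or \emph{eye tiles}. Ranks are numbered locally.

\begin{definition}
A \emph{filler} has hand tiles $1,2$ and the chow tile $3$. Its capacity is $1$ and its surplus is $0$.

A \emph{coin} of weight $g\geq1$ has one hand tile of each rank in $1,\ldots,3g+2$, except for ranks $1$ and $4$. Its chow tiles are $1$ and $4$, and its eye tiles are $2,5,\ldots,3g+2$. Its capacity is $g$ and its surplus is $1$. Drawing $1$ gives the coin \emph{outcome} $0$, and drawing $4$ gives it outcome $1$.
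\end{definition}

\begin{definition}
A \emph{joint} is one rank with one hand tile. A \emph{short cell} is two consecutive ranks with one hand tile each. A \emph{long cell} is seven consecutive ranks, numbered $1,\ldots,7$, with hand tiles $(122345667)$.

Let $e\geq1$ and $g_0,\ldots,g_{e-1}\geq0$ be integers. The \emph{strip} $[g_0,\ldots,g_{e-1}]$ consists of \emph{groups} $0,\ldots,e-1$, from left to right, with one long cell between neighbouring groups. Group $j$ consists of $\max(g_j,1)$ joints, with one short cell between neighbouring joints. If $g_j\geq1$, each joint of group $j$ has a second copy in the wall, which is an eye tile. There are no other wall tiles. We call $g_j$ the \emph{weight} of group $j$.

The capacity of the strip is the number of short cells plus three times the number of long cells. Its surplus is $e$.
\end{definition}

Thus joints and cells alternate, and a strip begins and ends with a joint. We write $O_j$ for the set containing one $6$ from each of the first $j$ long cells and one $2$ from each of the remaining long cells.

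\begin{example}
With its ranks numbered from $1$ to $9$, the strip $[1,1]$ is the hand $(12334567789)$ with wall $(19)$. Discarding a $3$ leaves $(1)(234)(567)(789)$, which waits for $1$. Discarding a $7$ leaves $(123)(345)(678)(9)$, which waits for $9$. No discard keeps both waits.
\end{example}

A \emph{packing} of a block is a collection of disjoint chows and at most one pair, made from its hand and wall tiles. It is \emph{full} if the number of chows equals the capacity.

\begin{lemma}\label{lem:strip}
No packing of a strip has more chows than its capacity. In a full packing, the pair, if any, consists of a joint and its eye tile. For each eye tile $z$ in group $j$, there is exactly one full packing with a pair whose only wall tile is $z$, and the hand tiles that it omits are $O_j$.
\end{lemma}
\begin{proof}
Mark the first rank of each short cell and ranks $1,4,7$ of each long cell. Any three consecutive ranks include a marked one, and each marked rank has only one tile. This proves the bound. In a full packing every marked tile lies in a chow, and every chow contains exactly one marked tile.

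We claim that no chow of a full packing has a joint in the middle. This is clear for the first joint. Suppose it holds for the left joint of some cell, and give that joint the number $0$. If the cell is short, its marked tile lies in $(012)$ or $(123)$. This uses the only $2$, so $(234)$ does not occur. If the cell is long, $(789)$ would leave the strip or contain two marked tiles. The claim follows by induction.

In a long cell, tile $1$ therefore lies in $(012)$ or $(123)$, and tile $7$ lies in $(567)$ or $(678)$. These chows use a $2$ and a $6$, so a pair can only be at a joint. Since ranks $3$ and $5$ have one tile each, $(123)$ forces $(456)$ and then $(678)$. Symmetrically, $(567)$ forces $(234)$ and then $(012)$. Hence a long cell that does not use its right joint, or its left joint, has respectively the form
\begin{align}\label{eq:forms}
(012)(234)(567),\ \text{omitting a }6,\qquad (123)(456)(678),\ \text{omitting a }2.
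\end{align}
In particular, every cell, short or long, uses an adjacent joint.

Now let the packing have a pair, and let $z$ be its only wall tile. Both tiles of rank $z$ go into the pair, and every other joint offers one tile. Working outwards from $z$, each cell on its left must use just its left joint, and each cell on its right just its right joint. This does define a full packing, and by \eqref{eq:forms} it omits $O_j$.
\end{proof}

\begin{lemma}\label{lem:coin}
No packing of a coin has more chows than its capacity. A full packing uses a chow tile, and any pair uses an eye tile. For every choice of one chow tile and one eye tile, except chow tile $1$ with eye tile $2$, there is a full packing with a pair that uses just these wall tiles. In the exceptional case there is none. Every such packing uses all the hand tiles.
\end{lemma}
\begin{proof}
Every chow contains one of the single tiles $3,6,\ldots,3g$, and a chow through $3$ contains $1$ or $4$. Only the ranks of eye tiles have two copies. A full packing with a pair has $3g+2$ tiles, so if it has two wall tiles then it has all $3g$ hand tiles.

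Chow tile $4$ gives the run $2,3,\ldots,3g+2$. Chow tile $1$ gives the forced chow $(123)$ and the run $5,6,\ldots,3g+2$. Taking any rank congruent to $2$ modulo $3$ out of either run, for use in the pair, leaves two runs with lengths divisible by $3$.
\end{proof}

\begin{definition}
A \emph{block position} is a sequence of blocks, separated by ranks without tiles, that has at least one eye tile and has total surplus $K+2$. Here $K$ is the number of fillers and coins together. We denote the number of coins by $Q$.
\end{definition}

If the total capacity is $m$, the number of hand tiles is $3m-K+(K+2)=3m+2$. Every tile $z$ satisfies $\omega(z)\leq1$ and $T(z)+\omega(z)\leq2$.

There are two natural ways to discard the surplus of a strip. \emph{Plan $0$} discards one $2$ from each long cell, from right to left, and then the first joint. \emph{Plan $1$} discards one $6$ from each long cell, from left to right, and then the last joint. By \eqref{eq:forms}, each plan leaves a full packing without a pair. The \emph{plan} for a coin is to discard its highest hand tile. What remains becomes a full packing with either chow tile.

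\begin{lemma}\label{lem:target}
A block position has deficiency $K+1$. If it is completed in $K+1$ changes, the draws are one eye tile and one chow tile from each filler and each coin. The final hand is a union of full packings and contains all the drawn tiles. No block loses more hand tiles than its surplus.
\end{lemma}
\begin{proof}
There are no pongs, and each chow lies within a block. A complete hand has $m$ chows, so by Lemmas~\ref{lem:strip} and~\ref{lem:coin} it packs every block fully. It therefore needs $K$ chow tiles and an eye tile. Conversely, we may place the eye in one block by those lemmas and follow a plan in every other strip and coin, which takes exactly $K+1$ wall tiles. Counting tiles shows that the block with the eye omits one hand tile fewer than its surplus, and that every other block omits exactly its surplus.
\end{proof}

\subsection{From policies to schedules}

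Fix a block position and put $k=K+1$. A \emph{deal} $f=(f_1,\ldots,f_K)$ lists one chow tile from each filler and each coin, in any order. There are $K!\,2^Q$ deals. In a uniformly random deal, the vector $c\in\{0,1\}^Q$ of coin outcomes is uniform and independent of the order of the blocks.

\begin{definition}
Fix $c$, and suppose that some tiles of $T$ have been discarded. Group $j$ of a strip, and each of its eye tiles, is \emph{live} if the discards from that strip are contained in $O_j$. The eye tiles of a coin are \emph{live} if nothing has been discarded from that coin, except that eye tile $2$ is never live under outcome $0$.

A \emph{schedule} is a sequence $d_0,\ldots,d_{K+1}$ of tiles taken from $T$, with as many tiles from each block as its surplus. We say that $d_t$ is discarded at \emph{time} $t$. If $W_t$ eye tiles are live after $d_0,\ldots,d_t$, the schedule has
\[
\rew=W_0+W_1+\cdots+W_K .
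\]
A schedule is \emph{regular} if it follows a plan in each strip and each coin. A \emph{scheduler} assigns a schedule to each deal so that, for $t\leq K$, the tile $d_t$ depends only on $f_1,\ldots,f_t$. It is regular if all its schedules are.
\end{definition}

The last discard $d_{K+1}$ is only for bookkeeping. No eye tile is live after it. An eye tile that is killed at time $t$ contributes exactly $t$ to the reward. Put
\[
\kappa=\frac{K!\,2^Q}{N(N-1)\cdots(N-K)} .
\]

\begin{proposition}\label{prop:schedule}
Let expectations be over a uniformly random deal.
\begin{itemize}
\item[\rm(i)] If a policy wins with probability $p>0$, some scheduler with the same first discard has $\kappa\,\Ex[\rew]\geq p$.
\item[\rm(ii)] For each regular scheduler, some policy with the same first discard wins with probability $\kappa\,\Ex[\rew]$.
\end{itemize}
\end{proposition}
\begin{proof}
There are $N(N-1)\cdots(N-K)$ equally likely sequences of $k$ draws. By Lemma~\ref{lem:target}, a winning sequence can be written uniquely as
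\begin{align}\label{eq:seq}
(f_1,\ldots,f_t,z,f_{t+1},\ldots,f_K),
\end{align}
where $f$ is a deal, $0\leq t\leq K$, and $z$ is an eye tile.

(i) Run the policy on the draws $f_1,\ldots,f_K$ and record its $K+1$ discards. Call a discard fatal if it is a drawn tile or exceeds the surplus of its block. Keep the discards before the first fatal one, or all of them if none is fatal, and extend them to a schedule by a fixed rule. This defines a scheduler. Since $p>0$, the first discard is kept. On the sequence \eqref{eq:seq} the policy makes the same first $t+1$ discards as on $f$. If it wins, Lemmas~\ref{lem:strip}--\ref{lem:target} show that none of them is fatal and that $z$ is live after them. So at most $W_t$ choices of $z$ win for each $f$ and $t$. Now sum over $f$ and $t$.

(ii) Follow the scheduler until an eye tile $z$ is drawn. Then finish the plans in all blocks other than that of $z$, using plan $0$ in untouched strips. If $z$ is live in group $j$ of a strip, also discard the rest of $O_j$. For a live $z$ this makes $K+1$ discards in all, and requires no knowledge of later draws. Play arbitrarily in all other situations. By Lemmas~\ref{lem:strip} and~\ref{lem:coin}, the sequence \eqref{eq:seq} wins exactly when $z$ is live after $d_0,\ldots,d_t$.
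\end{proof}

\begin{example}\label{ex:greedy}
The heuristic of \cite{LY} picks the discard that leaves the most draws lowering the deficiency. We apply it with $\dfncy(T,\omega)$ to the block position with $J$ strips $[1]$, one strip $[2,0,\ldots,0,2]$ of $J^2+1$ groups, and $J^2+J-1$ fillers.

Discarding a strip $[1]$ kills one eye tile, while the first discard from the large strip kills at least two. So, until an eye tile appears, the heuristic gives up the small strips first. The scheduler obtained from it in (i) has reward at most $J^2/2+2J+2(J^2+J)\leq7J^2$. Following plan $0$ in the large strip first gives reward at least $J^3$. Hence the optimal policy wins at least $J/7$ times as often as the heuristic. As $m=O(J^2)$, this is a factor of $\Omega(\sqrt m)$.
\end{example}

\section{Constraints as block positions}

\begin{definition}
A \emph{constraint system} has Boolean variables $x_1,\ldots,x_\nu$, coin bits $c_1,\ldots,c_Q$, and constraints numbered $1,\ldots,H$. A constraint is either a \emph{clause}, which says that three distinct variables are not all equal, or a \emph{pin} $x_i=\gamma$, where $\gamma$ is $0$, $1$ or a coin bit. Each coin bit occurs in exactly one pin, and $x_1$ occurs in some constraint. For an assignment $v$, let $\pen(v,c)$ be the number of violated pins plus six times the number of violated clauses.
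\end{definition}

We represent the truth values by the multisets
\[
P_0=\{0,2,2,2\},\qquad P_1=\{1,1,1,3\}.
\]
Each has sum $6$. In each, the maxima of the six unordered pairs sum to $12$, and the minima sum to $6$. For bits $v,v',\gamma$, direct calculation gives
\begin{align}
\sum_{a\in P_v}\sum_{a'\in P_{v'}}\max(a,a')&=30+3\,[v\neq v'],\label{eq:clause}\\
\sum_{a\in P_v}\max(a,1+\gamma)&=7+2\gamma-[v\neq\gamma],\label{eq:pin}
\end{align}
where a bracket is $1$ if its condition holds and $0$ otherwise.

\subsection{The construction}

Fix a constraint system and integers $\theta_1>\cdots>\theta_\nu\geq1$. Let $A_i^v$ be the multiset union of the translates $4h+P_v$, over all constraints $h$ containing $x_i$. Its size $a_i$ and its sum $w_i$ do not depend on $v$. Put
\[
U=4H+4+3\sum_i w_i,\qquad u_i=U-w_i,\qquad \sigma_i=U\theta_i,\qquad \tau_i=\sigma_1+\cdots+\sigma_{i-1}.
\]
Then $u_i\geq2w_i$, $u_i>4H+3$ and $\sigma_i>a_i$. The position has the following blocks.
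\begin{itemize}
\item For each variable $x_i$ there is \emph{strip $i$},
\[
[\,u_i,\ A_i^0\!\downarrow,\ 0,\ldots,0,\ A_i^1\!\uparrow,\ u_i\,],
\]
with $\sigma_i-a_i-1$ zeros. The arrows $\downarrow$ and $\uparrow$ mean non-increasing and non-decreasing order.
\item If constraint $h$ is a pin $x_i=\gamma$, there is the strip $[4h+1+\gamma]$ when $\gamma$ is constant, and a coin of weight $4h+1$ when $\gamma$ is a coin bit. We identify that bit with the outcome of the coin. In both cases the block has surplus $1$ and initially has $4h+1+\gamma$ live eye tiles.
\item There are as many fillers as are needed to make $K$ two less than the total surplus.
\end{itemize}
The size of the position is polynomial in $\nu$, $H$ and $\theta_1$.

The \emph{loss} of a discard is the number of eye tiles it kills. A plan kills one group at a time, so plan $v$ in strip $i$ has the sequence of losses
\begin{align}\label{eq:loss}
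\underbrace{u_i,\ A_i^{1-v}\!\downarrow,\ 0,\ldots,0}_{\sigma_i\text{ terms}},\quad A_i^v\!\uparrow,\ u_i .
\end{align}
We call the first $\sigma_i$ discards from strip $i$ its \emph{head}. In \eqref{eq:loss} their losses are non-increasing and have mean $1/\theta_i$. Let $F$ be the number of discards of a schedule that lie in no head.

Every schedule, regular or not, defines an assignment $v$. We set $v_i=0$ if group $0$ of strip $i$ survives the first discard from that strip, and $v_i=1$ otherwise. Thus $v_i$ is fixed as soon as strip $i$ is touched.

\begin{lemma}\label{lem:dominate}
After any number $j$ of discards from strip $i$, it has at most as many live eye tiles as after the first $j$ discards of plan $v_i$.
\end{lemma}
\begin{proof}
Let the strip have $e$ groups. We may assume $1\leq j\leq e-1$. If groups $g\leq g'$ are both live, then
\[
j\leq|O_g\cap O_{g'}|=e-1-(g'-g).
\]
In particular, the two end groups cannot both survive the first discard. So the end group that plan $v_i$ kills first is dead. If the other end group is live, the inequality confines the live groups to the $e-j$ groups at that end, which are those that the plan keeps. If both end groups are dead, at most $2w_i\leq u_i$ eye tiles are live, whereas the plan keeps at least $u_i$.
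\end{proof}

\subsection{The best schedules}

The next proof compares discards in pairs, as in the argument for Smith's ratio rule in scheduling \cite{Smith}.

\begin{proposition}\label{prop:encode}
There is an affine function $B:\{0,1\}^Q\to\mathbb{Z}$, computable in time polynomial in the size of the position, with the following properties.
\begin{itemize}
\item[\rm(i)] Every schedule has $\rew\leq B(c)$. If equality holds, then its assignment satisfies $\pen(v,c)=0$, and each strip $i$ is touched by time $\tau_i$. If moreover $v_1=0$, then $d_0$ is the first discard of plan $0$ in strip $1$.
\item[\rm(ii)] Suppose a regular schedule follows plan $v_i$ in each strip $i$ and begins with the heads of strips $1,\ldots,\nu$, one after another. Then
\[
\rew\geq B(c)-\pen(v,c)-UF^2 .
\]
If the remaining discards come in non-decreasing order of loss, then $\rew=B(c)-\pen(v,c)$.
\end{itemize}
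\end{proposition}
\begin{proof}
Take any schedule, with assignment $v$. Consider a block whose discards occur at times $t_0<t_1<\cdots$. For strip $i$, let $\ell_0,\ell_1,\ldots$ be the losses of plan $v_i$. For the block of a pin, let $\ell_0=4h+1+\gamma$. Write $t_j=j+o_j$, so that $o_j$ counts the earlier discards from other blocks. By Lemma~\ref{lem:dominate}, the block contributes at most
\begin{align}\label{eq:first}
\sum_j\ell_jt_j=\sum_j j\ell_j+\sum_j\ell_jo_j
\end{align}
to the reward.

Give each discard a \emph{rate} $\rho_j$, equal to $1/\theta_i$ in the head of strip $i$ and to $\ell_j$ outside the heads. Along a head, $\ell_j$ is non-increasing and $o_j$ is non-decreasing. Chebyshev's sum inequality therefore gives
\begin{align}\label{eq:second}
\sum_j\ell_jo_j\leq\sum_j\rho_jo_j .
\end{align}
Summed over all blocks, the right side counts the rate of the later member of every pair of discards from different blocks. Hence
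\begin{align}\label{eq:third}
\rew\leq\Gamma(v,c):=\sum_{\text{blocks}}\sum_j j\ell_j+\sum_{\text{pairs}}\max(\rho,\rho'),
\end{align}
where the last sum is over those pairs. The number $\Gamma(v,c)$ does not depend on how the blocks are interleaved.

We now compute its dependence on $v$ and $c$. For strip $i$, the sum $\sum_jj\ell_j$ counts the later member of every pair of terms of \eqref{eq:loss}. A pair inside $A_i^{1-v_i}$ contributes its minimum, and a pair inside $A_i^{v_i}$ its maximum. The sets $P_0$ and $P_1$ agree in size, sum, and sums of pairwise minima and maxima, and different constraints use disjoint intervals. So these contributions do not depend on $v_i$. The other pairs involve the two multisets only through $a_i$ and $w_i$. Thus the first sum in \eqref{eq:third} is constant.

In the second sum, the rates of heads are at most $1$, the rates $u_i$ exceed $4H+3$, and the rates belonging to constraint $h$ lie in $[4h,4h+3]$. Pairing $4h+P_v$ with a rate outside this interval gives a total that depends only on the size and sum of $P_v$. Consequently, the pairs that do not belong to a single constraint contribute an affine function of $c$ that is independent of $v$. The pairs within a constraint are given, up to constants, by \eqref{eq:clause} and \eqref{eq:pin}. A satisfied clause has two unequal pairs of variables, and a violated clause has none. It follows that
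\[
\Gamma(v,c)=B(c)-\pen(v,c)
\]
for an affine function $B$, which we can evaluate from \eqref{eq:third} with any fixed $v$.

For a schedule as in (ii), the bound \eqref{eq:first} is attained. So is \eqref{eq:second}, since $o_j$ is constant along each head. In every pair involving a head, the later discard has the larger rate. There are at most $F^2$ other pairs, and each falls short of its maximum by at most $U$. None falls short if the remaining discards are sorted by loss, which \eqref{eq:loss} permits. This proves (ii), and shows that $B(c)$ is an integer.

The inequality in (i) follows from \eqref{eq:third}. Suppose equality holds. Then $\pen(v,c)=0$, and no discard is preceded by one of larger rate from another block. The first discard from strip $i$ can thus be preceded only by discards in the heads of strips $1,\ldots,i-1$, so it occurs by time $\tau_i$. In particular, $d_0$ lies in strip $1$. Equality must also hold in Lemma~\ref{lem:dominate} after $d_0$. Suppose $v_1=0$, and let strip $1$ have $e$ groups. Group $e-2$ has positive weight, because $x_1$ occurs in a constraint, so it must survive $d_0$. Therefore $d_0\in O_0\cap O_{e-2}$, and the only such tile is the $2$ of the last long cell.
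\end{proof}

\section{Hardness of decision making}

We are now ready for the main result.

\begin{theorem}\label{thm:main}
When the number of ranks and the size of the hand are part of the input, the following problems are PSPACE-complete.
\begin{itemize}
\item[\rm(i)] Given $T,\omega,k$ and a rational $p$, is $\val_k(T,\omega)\geq p$?
\item[\rm(ii)] Given $T,\omega,k$ and a tile $d\in T$, is $d$ an optimal discard?
\end{itemize}
Both remain PSPACE-hard with one colour, $T(z)+\omega(z)\leq2$ for all $z$, and $k=\dfncy(T,\omega)$. Under the same restrictions, with $\varepsilon=1/(5\norm{\omega}^2)$, it is PSPACE-hard to estimate $\val_k(T,\omega)$ within relative error $\varepsilon$, and PSPACE-hard to find a discard of value at least $(1-\varepsilon)\val_k(T,\omega)$.
\end{theorem}

We reduce from the truth of a quantified Boolean formula $\Phi$. We use the interactive proof of Shamir \cite{Shamir}, as simplified by Shen \cite{Shen}, in the following form. What matters is that the number of challenges that help a dishonest prover does not grow with the length of a challenge.

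\begin{proposition}[\cite{Shamir,Shen}]\label{prop:ip}
From $\Phi$ one can compute in polynomial time integers $R,D\geq1$, polynomially bounded in $|\Phi|$, with the following property. For every $\lambda$, one can construct in time polynomial in $|\Phi|+\lambda$ an integer $\mu$ and a circuit $V(\alpha_1,r_1,\ldots,\alpha_R,r_R)$, with messages $\alpha_j\in\{0,1\}^\mu$ and challenges $r_j\in\{0,1\}^\lambda$, such that:
\begin{itemize}
\item[\rm(i)] If $\Phi$ is true, each $\alpha_j$ can be chosen as a function of $r_1,\ldots,r_{j-1}$ so that $V$ always accepts.
\item[\rm(ii)] If $\Phi$ is false, each prefix $(\alpha_1,r_1,\ldots,\alpha_j)$ determines a set of at most $D$ \emph{lucky} challenges, and $V$ accepts only if some $r_j$ is lucky for its prefix.
\end{itemize}
\end{proposition}
\begin{proof}
See \ref{app:ip}.
\end{proof}

\subsection{The position of a formula}

Put
\[
L=2R+1,\qquad q=1600L^2D,\qquad Q=Lq .
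\]
A \emph{report} is a word in $\{0,1,*\}^Q$, encoded in $\lambda=2Q$ bits. Its \emph{size} is the number of entries other than $*$, and it is \emph{correct} if all these entries agree with $c$. Take $V$ and $\mu$ from Proposition~\ref{prop:ip}, and put $b=1+\lambda+\mu$.

The \emph{early variables} $x_1,\ldots,x_{Lb}$ are divided into consecutive segments $0,\ldots,2R$, each of length $b$. The variable $x_1$ is a switch. Segment $2j$ holds $r_j$ if $j\geq1$, and holds $\alpha_{j+1}$ if $j<R$. The other early variables, including all the odd segments, serve only to let time pass. Define a circuit $C$ on the early variables and the coin bits as follows.
\begin{itemize}
\item If $x_1=1$, it accepts exactly when $c_1=1$.
\item If $x_1=0$, it accepts exactly when $V$ accepts and each $r_j$ is a correct report of size $(2j-\frac12)q$.
\end{itemize}

Build $C$ from NAND gates with two distinct inputs, allowing the constant $1$ as an input. We add \emph{late variables} $x_{Lb+1},\ldots,x_\nu$. They are a copy pinned to each coin bit, variables $y_0$ and $y_1$ pinned to $0$ and $1$, and a variable for each gate. A gate $y$ with inputs $y',y''$ receives the clauses
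\[
\{y',y,y_0\},\qquad\{y'',y,y_0\},\qquad\{y',y'',y\}.
\]
When $y_0=0$, these hold exactly if $y=\neg(y'\wedge y'')$. Finally, pin the output gate to $1$. In this constraint system, $\pen(v,c)=0$ implies that $C$ accepts. Conversely, setting the late variables by evaluating $C$ gives penalty $0$ if $C$ accepts, and penalty $1$ otherwise.

Apply the construction of Section~4 with
\[
\theta_i=\begin{cases}M+\nu+1-i,&i\leq Lb,\\ \nu+1-i,&i>Lb.\end{cases}
\]
The total surplus has the form $K+2=LbUM+G$, where $G\geq F\geq2$ and neither $G$ nor $U$ depends on $M$. We choose
\[
M=100\,QG\,(6H+UG^2).
\]
The resulting block position $(T,\omega)$ can be built in polynomial time. Let $k=K+1$.

For $0\leq s\leq L$, put $\tau^{(s)}=\tau_{sb+1}$. Then $0\leq\tau^{(s)}-sbUM\leq G$, and so
\begin{align}\label{eq:clock}
|\tau^{(s)}-sK/L|\leq G,\qquad \tau^{(L)}\leq K,\qquad M\leq K .
\end{align}

\subsection{Reporting the coins}

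An \emph{assignment rule} chooses each early variable $x_i$ as a function of $f_1,\ldots,f_{\tau_i}$. Since $\tau_1=0$, it chooses $x_1$ before any draw. Let $p_v$ be the largest probability that $C$ accepts, over all assignment rules with $x_1=v$. Clearly $p_1=1/2$.

\begin{lemma}\label{lem:report}
If $\Phi$ is true then $p_0\geq0.99$, and if $\Phi$ is false then $p_0\leq0.02$.
\end{lemma}
\begin{proof}
Let $Z_s$ be the number of coins whose chow tile is among the first $\tau^{(s)}$ tiles of the deal. This variable is hypergeometric, with variance at most $Q/4$. By \eqref{eq:clock}, its mean is within $QG/K\leq1$ of $sq$. Chebyshev's inequality gives
\[
\Pr[\,|Z_s-sq|>q/4\,]\leq\frac{Q/4}{(q/8)^2}=\frac{16L}{q}.
\]
Call the deal typical if $|Z_s-sq|\leq q/4$ for all $1\leq s\leq2R$. It is typical with probability at least $1-16L^2/q\geq0.99$.

Suppose $\Phi$ is true. At time $\tau^{(2j)}$, let $r_j$ report the outcomes of the first $(2j-\frac12)q$ coins drawn, which is possible on a typical deal. Choose the messages by Proposition~\ref{prop:ip}(i). Then $C$ accepts on every typical deal.

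Suppose $\Phi$ is false, and fix any assignment rule with $x_1=0$. The prefix $(\alpha_1,r_1,\ldots,\alpha_j)$ lies in segments $0,\ldots,2j-2$. So the first $\tau^{(2j-1)}$ tiles of the deal determine its lucky challenges. Condition on these tiles, and suppose $Z_{2j-1}\leq(2j-\frac34)q$. A fixed report of size $(2j-\frac12)q$ then specifies at least $q/4$ coins that have not yet been drawn. Their outcomes are independent fair bits. Hence the probability that some lucky challenge is a correct report of this size is at most $D2^{-q/4}$. By Proposition~\ref{prop:ip}(ii), $C$ accepts with probability at most $0.01+RD2^{-q/4}\leq0.02$.
\end{proof}

The agent is free to choose which coins to report, so her challenges need not be uniformly distributed. The proof uses only that she can rarely reach any one report fixed in advance.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in PSPACE follows from Proposition~\ref{prop:easy}. The position above satisfies the stated restrictions, by construction and Lemma~\ref{lem:target}. Since $B$ is affine, we can compute
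\[
\bar B=\Ex[B(c)]=\tfrac12\big(B(0,\ldots,0)+B(1,\ldots,1)\big).
\]
Define $\reg(d)=\bar B-\val_k(T,\omega,d)/\kappa$, and let $d^v$ be the first discard of plan $v$ in strip $1$. We claim that
\begin{align}
\reg(d^v)&\leq1.01-p_v\qquad(v=0,1),\label{eq:upper}\\
\reg(d^0)&\geq1-p_0,\qquad \reg(d)\geq\tfrac12\quad(d\neq d^0).\label{eq:lower}
\end{align}

For \eqref{eq:upper}, take an assignment rule attaining $p_v$ and form the following regular scheduler. It discards the heads of the early strips in order. The head of strip $i$ starts at time $\tau_i$, when the rule supplies the plan to use. At time $\tau^{(L)}$ the scheduler guesses outcome $0$ for every coin not yet drawn, and evaluates $C$ to choose the late variables. It then discards their heads in order, followed by all remaining tiles of the plans, sorted by their losses under the guess.

If all coins have been drawn by time $\tau^{(L)}$, Proposition~\ref{prop:encode}(ii) shows that $B(c)-\rew$ is $0$ when $C$ accepts and $1$ otherwise. In every case it is at most $6H+UG^2$. By \eqref{eq:clock}, the probability that some coin has not been drawn is at most $QG/M$. Thus $\Ex[B(c)-\rew]\leq1-p_v+0.01$, and Proposition~\ref{prop:schedule}(ii) gives \eqref{eq:upper}.

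For \eqref{eq:lower}, take a best policy beginning with $d$. If it never wins, then $\reg(d)=\bar B\geq1$, since a regular schedule has positive reward. Otherwise, take the scheduler of Proposition~\ref{prop:schedule}(i). It defines an assignment rule: set $x_i=v_i$ if strip $i$ has been touched by time $\tau_i$, and $x_i=0$ otherwise. Whenever $\rew=B(c)$, Proposition~\ref{prop:encode}(i) shows that this rule agrees with $v$ on the early variables and that $C$ accepts. Both $\rew$ and $B(c)$ are integers, so
\[
\reg(d)\geq\Pr[\rew<B(c)]\geq\Pr[C\text{ rejects}].
\]
If $d=d^0$, then $x_1=0$ and the right side is at least $1-p_0$. If $d\neq d^0$, Proposition~\ref{prop:encode}(i) shows that either $\rew<B(c)$ on every deal or $x_1=1$. In both cases $\reg(d)\geq1/2$. This proves \eqref{eq:lower}.

With Lemma~\ref{lem:report} we obtain two cases.
\begin{itemize}
\item If $\Phi$ is true, $d^0$ has regret at most $0.02$, and every other discard has regret at least $0.5$.
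\item If $\Phi$ is false, every discard has regret at least $0.5$. Moreover, $d^0$ has regret at least $0.98$, while $d^1$ has regret at most $0.51$.
\end{itemize}
Therefore $\Phi$ is true if and only if $d^0$ is optimal, and also if and only if $\val_k(T,\omega)\geq\kappa(\bar B-\frac14)$. This threshold is computable in polynomial time, which proves (i) and (ii).

Finally, a reward is a sum of $K+1\leq N$ terms, each at most $N$. Hence $\val_k(T,\omega)\leq\kappa N^2$, and a relative error of $\varepsilon$ is an absolute error of at most $0.2\kappa$. An estimate this accurate lies on the correct side of the threshold. Likewise, a discard this close to optimal equals $d^0$ if and only if $\Phi$ is true.
\end{proof}

\section{Conclusions and Future Work}

The two questions of Li and Yan have very different answers once the ranks and the hand are allowed to grow. Measuring the deficiency takes polynomial time, whereas recognising the best discard is PSPACE-complete, even without opponents, scores or pongs. Unless $\mathrm{P}=\mathrm{PSPACE}$, their recursion cannot be replaced by a polynomial-time algorithm, or by a fully polynomial approximation scheme for relative error.

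We know of no earlier hardness result for this problem. Mathematical work on Mahjong has mainly concerned single hands. Cheng, Li and Li \cite{CLL} enumerated waits, Xue and Zhong \cite{XZ} classified the hands that wait on every rank in a game with arbitrarily many ranks, and Yan, Li and Li \cite{YLL} gave a fast method for the deficiency. The single-player game has been treated as a Markov decision process for building programs \cite{KH,Chen}. For the related game Rummikub, optimal arrangement of a given hand takes polynomial time \cite{RTV}. Condon, Feigenbaum, Lund and Shor \cite{CFLS} proved PSPACE-hardness for Mahjong solitaire, which uses the same tiles but is a different game, played by removing matching pairs from stacks.

Our problem is a game against nature in the sense of Papadimitriou \cite{Pap}. Reductions for online problems of this kind, such as that of \cite{PPSW}, usually prescribe the order of the random events. For random order, Teng and Yang \cite{TY} recently proved APX-hardness of online matching with i.i.d.\ arrivals, by rewarding unequal binary choices, and \#P-hardness of the prophet secretary problem. Theorem~\ref{thm:main} gives PSPACE-completeness for a problem whose only randomness is a uniform shuffle and whose offline version is easy.

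Three questions remain. First, is the value hard to approximate within a constant factor, or within a constant additive error? Our gap is inverse-polynomial in relative terms, and our winning probabilities are far too small to address the additive question. Second, does hardness persist when every tile outside the hand is available? Our positions use a knowledge base in which most tiles are unavailable. Third, what is the complexity when the hand keeps its 14 tiles and only the number of ranks and $k$ grow?

\appendix
\section{Proof of Proposition~\ref{prop:easy}}\label{app:easy}
\begin{proof}
To find a closest complete hand, scan the ranks of each colour in turn. Record the numbers of chows begun at the previous two ranks, the number of melds begun so far, and whether the eye has been chosen. At each rank, choose how many chows to begin and whether to take a pong or the eye. No chow may run past the end of a colour. These choices determine the multiplicity $S(z)$ of the current tile. Require $S(z)\leq T(z)+\omega(z)$, and charge $\max(S(z)-T(z),0)$. There are $O(m+1)$ states per rank and a bounded number of choices per state. The deficiency is the least charge of a scan that ends with $m$ melds and an eye.

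If the order of the wall is known, the agent can win exactly when $T$ and the first $k$ draws together contain a complete hand $S$. Indeed, until her hand equals $S$, she can discard a tile that she holds in excess of $S$. The same scan tests this condition.

For the values we may assume $k\leq N$. Multiplying by $N(N-1)\cdots(N-k+1)$ turns \eqref{eq:val} into a recursion on integers of polynomial length. It has depth $k$, so a depth-first evaluation uses polynomial space. For fixed $k$ it also takes polynomial time.

Finally, suppose there are $\chi$ colours and a fixed number $n$ of ranks. The pair $(T(z),\omega(z))$ has $15$ possible values, so a colour has at most $15^n$ states. Values do not change when colours are permuted. Hence they depend only on $k$ and on the number of colours in each state. There are at most $(\chi+1)^{15^n}$ such lists of numbers, and tabulating \eqref{eq:val} takes polynomial time.
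\end{proof}

\section{Proof of Proposition~\ref{prop:ip}}\label{app:ip}
\begin{proof}
We recall the argument of \cite{Shen}. Assume that $\Phi$ is in prenex form. Work over the field with $2^{2\cdot3^s}$ elements, where $s$ is least with $2\cdot3^s\geq\lambda$. It is given explicitly by the irreducible polynomial $X^{2\cdot3^s}+X^{3^s}+1$ over $\mathbb{F}_2$. Regard the challenges as distinct field elements.

Arithmetise the matrix of $\Phi$, replacing conjunction by multiplication and negation by subtraction from $1$. For a polynomial $\varphi$ and a variable $\xi$, write $\varphi^0$ and $\varphi^1$ for the substitutions $\xi=0$ and $\xi=1$. The operations
\[
\varphi^0\varphi^1,\qquad 1-(1-\varphi^0)(1-\varphi^1),\qquad (1-\xi)\varphi^0+\xi\varphi^1
\]
express universal quantification, existential quantification and linearisation in $\xi$. Eliminate the quantifiers from the inside outwards, linearising every free variable before each elimination. This gives polynomials $\varphi_R,\ldots,\varphi_0$, where $\varphi_R$ is the arithmetised matrix, $\varphi_{j-1}$ arises from $\varphi_j$ by one operation, and $\varphi_0$ is the truth value of $\Phi$. The number $R$ and a bound $D$ on all individual degrees are polynomial in $|\Phi|$ and do not depend on the field.

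The circuit $V$ maintains a point and a claimed value of the current polynomial at that point, starting from the claim $\varphi_0=1$. In round $j$, let $\xi$ be the variable of the operation taking $\varphi_j$ to $\varphi_{j-1}$. The message $\alpha_j$ is a polynomial in $\xi$ of degree at most $D$. The correct message is $\varphi_j$ with its other variables fixed at the current point. The circuit checks that applying the operation to $\alpha_j$ yields the current claim. It then sets $\xi=r_j$ and adopts the claim $\alpha_j(r_j)$. At the end it checks the claim about $\varphi_R$ directly.

If $\Phi$ is true, the correct messages pass every check, which gives (i). For (ii), call a challenge lucky if $\alpha_j$ is not the correct message but agrees with it at that challenge. There are at most $D$ such challenges. If $\Phi$ is false and $V$ accepts, some round turns a false claim into a true one. The message of that round is incorrect, since it yields a false claim, and its challenge is therefore lucky.
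\end{proof}

\begin{thebibliography}{99}
\bibitem{Chen} K.~J. Chen, L.~H. Lai and Z.~I. Lai. A novel reward shaping function for single-player Mahjong. arXiv:2305.04145, 2023.
\bibitem{CLL} Y.~Cheng, C.-K. Li and S.~H. Li. Mathematical aspects of the combinatorial game ``Mahjong''. arXiv:1707.07345, 2017.
\bibitem{CFLS} A.~Condon, J.~Feigenbaum, C.~Lund and P.~Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM Journal on Computing}, 26:369--400, 1997.
\bibitem{KH} M.~Kurita and K.~Hoki. Method for constructing artificial intelligence player with abstraction to Markov decision processes in multiplayer game of Mahjong. arXiv:1904.07491, 2019.
\bibitem{Suphx} J.~Li et al. Suphx: Mastering Mahjong with deep reinforcement learning. arXiv:2003.13590, 2020.
\bibitem{LY} S.~Li and X.~Yan. Let's play Mahjong! arXiv:1903.03294, 2019.
\bibitem{Pap} C.~H. Papadimitriou. Games against nature. \emph{Journal of Computer and System Sciences}, 31:288--301, 1985.
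\bibitem{PPSW} C.~Papadimitriou, T.~Pollner, A.~Saberi and D.~Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261, 2021.
\bibitem{RTV} J.~N. van Rijn, F.~W. Takes and J.~K. Vis. The complexity of Rummikub problems. arXiv:1604.07553, 2016.
\bibitem{Shamir} A.~Shamir. IP = PSPACE. \emph{Journal of the ACM}, 39:869--877, 1992.
\bibitem{Shen} A.~Shen. IP = PSPACE: Simplified proof. \emph{Journal of the ACM}, 39:878--880, 1992.
\bibitem{Smith} W.~E. Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly}, 3:59--66, 1956.
\bibitem{TY} Y.~Teng and Z.~Yang. Computational hardness of online stochastic matching. arXiv:2611.23157, 2026.
\bibitem{XZ} S.~Xue and X.~Zhong. Beyond Nine Gates: Classification of full-sided Mahjong waits with $3n$ ranks. arXiv:2611.06944, 2026.
\bibitem{YLL} X.~Yan, Y.~Li and S.~Li. A fast algorithm for computing the deficiency number of a Mahjong hand. arXiv:2108.06832, 2021.
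\end{thebibliography}
\end{document}
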